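# Deep Linear Transformers Have the Same Robustness Threshold as a Single Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarially pretrained layer of linear attention can classify robustly in context, provided that non-robust features of scale $\beta$ outnumber robust features of scale $\alpha$ by at most about $(\alpha/\beta)^2$. Deeper models compute polynomials of much higher degree, so one might expect them to improve this exponent. We prove that they do not. For every bounded distribution of feature strengths, we identify a critical $\ell_\infty$ budget. Below it, one layer has robust error exponentially small in the dimension. Above it, every linear transformer has an error floor independent of the dimension, width, context length and weights. We determine this floor up to a logarithmic factor in its exponent: for $L$ single-head layers, it lies between $\exp(-CL3^L)$ and $3\exp(-c3^L)$, although the oracle error tends to zero. Far beyond the ratio $(\alpha/\beta)^2$, robust accuracy falls to chance at every fixed depth. The lower bounds extend to softmax transformers with short contexts and narrow feed-forward layers.

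## 1 Introduction

A universally robust foundation model would be trained adversarially once and would then solve new tasks robustly from clean demonstrations. Kumano, Kera and Yamasaki (2025) gave theoretical support for this idea using one layer of linear attention. For a task with $d_{\rm rob}$ robust features of scale $\alpha$ and $d_{\rm vul}$ non-robust features of scale $\beta$, their guarantee holds, up to constants, while the $\ell_\infty$ budget satisfies
$$
\epsilon<\frac{d_{\rm rob}\alpha^2+d_{\rm vul}\beta^2}{d_{\rm rob}\alpha+d_{\rm vul}\beta}. \tag{1}
$$
For $\epsilon$ of order $\beta$, adversarial pretraining thus raises the tolerated ratio $d_{\rm vul}/d_{\rm rob}$ from $\alpha/\beta$ to $(\alpha/\beta)^2$.

The gain comes from weighting each feature by its strength. Weighting it by the cube of its strength would give $(\alpha/\beta)^4$, and $L$ layers compute polynomials of degree $3^L$. We therefore ask: *Is the threshold (1) a limitation of one layer, or of attention at any fixed depth?*

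We show that it persists at every fixed depth. Depth lets a transformer treat a limited number of coordinates individually. On all the remaining coordinates, it gains no robustness over a single layer.

We make three contributions:

- We find the exact budget below which fixed-depth linear transformers can have vanishing robust error. One layer attains it. For two feature scales with random signs, it is the right-hand side of (1), with no hidden constant.
- Above this budget, we show that the best error exponent of $L$ layers with a fixed number $H$ of heads is $(2H+1)^L$, up to a factor $O(L)$.
- We prove that no fixed depth improves the exponent in $(\alpha/\beta)^2$. This also holds for sign-aligned tasks that satisfy the test assumptions of Kumano et al. (2025).

The lower bounds hold for all real weights, and hence for every pretraining procedure.

## 2 Related Work

**Robust In-Context Learning.** The closest works are Kumano et al. (2025) and Kumano (2026). The latter proves that sufficiently deep linear transformers attain the robust Bayes error on rotated Gaussian mixtures under $\ell_2$ attacks. With isotropic noise, one layer suffices there. We show that under $\ell_\infty$ attacks, no fixed depth suffices even with isotropic noise. Li et al. (2025) study the benefit of depth against attacks on the context.

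**Robust and Non-Robust Features.** This distinction is due to Tsipras et al. (2019) and Ilyas et al. (2019). Bhagoji et al. (2019) and Dan et al. (2020) characterize optimal robust classification of Gaussian mixtures. We apply their duality between classifiers and attacks inside a subspace.

**Limits of Attention.** Sun et al. (2025) show that deep linear attention cannot outperform affine functions of the query. That is no obstruction here, since the optimal classifier is linear. Our obstruction concerns how its weights can depend on the task. Levine et al. (2020) study depth through separation rank. Bai et al. (2023) implement soft-thresholding with feed-forward layers.

**Techniques.** Our main estimate uses a normalization that combines the change of density of Lewis (1978) with operator scaling (Gurvits, 2004). Our construction uses the classical representation of a matrix pinching as an average of diagonal conjugations (see Bhatia, 2000).

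## 3 Theoretical Results

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\Phi$ for the standard normal distribution function. For $I\subset[d]$, the vector $\mu_I$ agrees with $\mu$ on $I$ and vanishes elsewhere. Positive constants $c,C$ may change between occurrences.

### 3.1 Problem Setup

**Data Distribution.** Each task has its own feature strengths.

> **Assumption 3.1 (Task distribution).** Let $\nu$ be a distribution on $\mathbb R$ with bounded support and positive variance. Write $t\sim\nu$ and $\alpha:=\operatorname{ess\,sup}|t|$. A task is a vector $\mu\sim\nu^{\otimes d}$. Its samples are independent copies of $(x,y)$, where
> $$x=y\mu+\sigma\xi,\qquad y\sim U(\{\pm1\}),\qquad \xi\sim\mathcal N(0,I_d),$$
> and $\mu,y,\xi$ are independent.

- **Example 1: Two scales.** The sign of $t$ is uniform, and $|t|$ equals $\alpha$ with probability $\rho$ and $\beta<\alpha$ otherwise. Thus $\rho$ plays the role of $d_{\rm rob}/d$.
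- **Example 2: Aligned features.** We have $t=\alpha$ with probability $\rho$, and $t\sim U([\beta/2,\beta])$ otherwise. For $\sigma\le\beta$, every task satisfies the test assumptions of Kumano et al. (2025) with uniform constants.
- **Example 3: Graded features.** We have $t\sim U([-1,1])$, with no gap between robust and non-robust features.

**Transformer.** The context consists of $n\ge N\ge1$ tokens. The first $N$ embed clean demonstrations as $z_j=W_0(x_j,y_j)+p_j$. The others are optional learned registers $z_j=p_j$. The query token is $z_{n+1}=W_0(x,0)+p_{n+1}$. The width, the linear map $W_0$ and the vectors $p_j$ are arbitrary.

A *linear transformer* applies $L\ge1$ layers with $H\ge1$ heads to $Z=[z_1\cdots z_{n+1}]$:
$$
Z\leftarrow Z+\sum_{h=1}^H P_hZMZ^\top Q_hZ,\qquad M=\operatorname{diag}(1,\dots,1,0).
$$
Each layer has its own weights. The output $f(x)$ is a linear functional of the final query token.

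In a *general transformer*, the attention weights that token $i$ places on the context may be any continuous function of the scores $(z_j^\top Q_hz_i)_{j\le n}$. This function may depend on $i$, so softmax attention and causal masks are included. Each layer may also be followed by a feed-forward block $z\leftarrow z+W_2\operatorname{act}(W_1z)$, with any continuous $\operatorname{act}:\mathbb R^m\to\mathbb R^m$.

The architecture enters our lower bounds only through
$$
K:=\begin{cases}(2H+1)^L+1&\text{(linear transformer)},\\ (n+m)(H+1)^L&\text{(general transformer)}.\end{cases}
$$

**Adversarial Attack.** Only the query is perturbed. The robust error is
$$
\mathcal E(f):=\mathbb P\big(\exists\Delta:\ \|\Delta\|_\infty\le\epsilon,\ \ yf(x+\Delta)\le0\big),
$$
with probability taken over the task, demonstrations and query. The weights may depend on $\nu,\sigma,\epsilon,d$ and $N$.

### 3.2 Single Layer and Oracle

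For $\sigma>0$, a linear classifier $w\ne0$ has robust error
$$
\Phi\Big(-\frac{w^\top\mu-\epsilon\|w\|_1}{\sigma\|w\|_2}\Big) \tag{2}
$$
on the task $\mu$.

**The Oracle Tolerates Every Budget Below $\alpha$.** The weights $w_i=\operatorname{sgn}(\mu_i)(|\mu_i|-\epsilon)_+$ have error at most $\exp(-\|w\|_2^2/2\sigma^2)$. If $\epsilon<\alpha$, this averages to $e^{-cd}$.

**One Layer Implements Affine Weights.** Let $\hat\mu=\frac1N\sum_jy_jx_j$. A head with value $y_j/N$ and key $px_j+qy_j\mathbf 1$ outputs $(p\hat\mu+q\mathbf 1)^\top x$. In high dimension, such weights succeed up to the budget
$$
\epsilon_*:=\max_{(p,q)\ne(0,0)}\frac{\mathbb E[t(pt+q)]}{\mathbb E|pt+q|}. \tag{3}
$$
If $\nu$ is symmetric, then $\mathbb E|pt+q|\ge|p|\,\mathbb E|t|$, so $\epsilon_*=\mathbb Et^2/\mathbb E|t|$. In Example 1 this is the right-hand side of (1). In Example 3 it is $2/3$, whereas $\alpha=1$.

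### 3.3 What a Deep Transformer Can See

The output of a deep model is a complicated function of the task. The directions in which it examines the query are much simpler.

> **Lemma 3.2 (Visible subspace).** Fix a transformer, and fix the labels and noise vectors of the demonstrations. There are affine maps $a_1,\dots,a_K:\mathbb R^d\to\mathbb R^d$ such that, for every $\mu$, the output depends on the query only through its orthogonal projection onto
> $$V(\mu):=\operatorname{span}\{a_1(\mu),\dots,a_K(\mu)\}.$$

The proof is in Appendix A. The model may choose a direction in $V(\mu)$ after seeing $\mu$, and unbounded weights let it exploit arbitrarily fine cancellations. The main work, in Appendix B, is to control all these directions simultaneously and independently of $d$.

### 3.4 A Common Threshold for All Depths

> **Theorem 3.3 (Threshold and error floor).** Suppose that Assumption 3.1 holds with $\sigma>0$. There are constants $c,C,L_0$, depending only on $(\nu,\sigma,\epsilon)$, with the following properties.
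>
> 1. **(Below the threshold)** If $\epsilon<\epsilon_*$, then for every $d$ and all sufficiently large $N$, some linear transformer with $L=H=1$ has $\mathcal E(f)\le3e^{-cd}$.
> 2. **(Above the threshold)** If $\epsilon>\epsilon_*$, then for all $d$ and $N$, every linear or general transformer has
> $$\mathcal E(f)\ge\exp(-CK\log K).$$
> 3. **(Matching construction)** If $\epsilon<\alpha$ and $L\ge L_0$, then for all $d,H$ and all sufficiently large $N$, some linear transformer has
> $$\mathcal E(f)\le3\exp\big(-c\min\{d,(2H+1)^{L-L_0}\}\big).$$

The proofs are in Appendices C and D.

> **(Informal restatement of Theorem 3.3)** Apart from the boundary case $\epsilon=\epsilon_*$, a linear transformer with fixed depth and head count can have vanishing robust error as $d\to\infty$ exactly when a single layer can.

*The required depth has a sharp leading constant.* Suppose that $\epsilon_*<\epsilon<\alpha$. With $d$, $N$ and the width unrestricted, the least depth at which a linear transformer reaches error $e^{-s}$ satisfies
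$$
\log_{2H+1}\frac{s}{\log s}-O(1)\ \le\ L\ \le\ \log_{2H+1}s+O(1).
$$
Thus the depth needed for error $e^{-cd}$ jumps from $1$ to $(1+o(1))\log_{2H+1}d$ as the budget crosses $\epsilon_*$.

*Softmax needs additional resources to escape the floor.* At fixed $L$ and $H$, a general transformer with error $e^{-cd}$ above the threshold must have $n+m=\Omega(d/\log d)$.

### 3.5 The Quadratic Barrier

The constants in Theorem 3.3 depend on $\nu$. The next result is uniform in the feature scales and shows when the floor approaches $1/2$.

> **Theorem 3.4 (Tolerated ratio of non-robust features).** Suppose that Assumption 3.1 holds.
>
> 1. **(Collapse)** Let $\beta>0$ and $\rho:=\mathbb P(|t|>\beta)\in(0,1)$. Suppose that $\operatorname{Var}(t\mid|t|\le\beta)\ge\beta^2/50$ and $\epsilon\ge2\beta$. For all $d,N$ and $\sigma\ge0$, every linear or general transformer has
> $$\mathcal E(f)\ge\frac12-CK\sqrt\rho\,\frac\alpha\beta,$$
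> where $C$ is an absolute constant.
> 2. **(Gain from depth)** Let $\sigma=0$, $0<\beta<\epsilon<\alpha$, $L\ge4$, and $\tau:=\frac{\alpha(\alpha-\epsilon)}{\beta(\epsilon-\beta)}$. Some linear transformer has zero robust error on every task $\mu\in\{\pm\alpha,\pm\beta\}^d$ that has an entry $\pm\alpha$ among its first $\min\{d,\lceil\tau\rceil(2H+1)^{L-4}\}$ coordinates.

The proofs are in Appendices C and D. Part 1 covers Examples 1 and 2. In Example 1 with large $d$, part 2 gives error at most $\exp(-\rho\tau(2H+1)^{L-4})$.

> **(Informal restatement of Theorem 3.4)** Consider noiseless Example 1 with $\epsilon=2\beta$ and $\alpha\gg\beta$. The largest ratio $d_{\rm vul}/d_{\rm rob}$ at which $L\ge4$ single-head linear layers can reach 90% robust accuracy lies between $c\,3^L(\alpha/\beta)^2$ and $C\,9^L(\alpha/\beta)^2$.

Depth therefore improves the coefficient of $(\alpha/\beta)^2$ and leaves its exponent unchanged.

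## 4 Conclusion and Limitations

The threshold of one adversarially pretrained layer governs linear attention at every fixed depth. Above it, each additional layer multiplies the attainable error exponent by essentially $2H+1$, and no amount of width or data removes the floor.

Two quantitative gaps remain: the factor $\log K$ in Theorem 3.3, and $3^L$ versus $9^L$ in Theorem 3.4. We also leave $\epsilon=\epsilon_*$ open.

The lower bounds assume that the noise distribution does not depend on the task. Task-dependent variances can give attention additional information about which features are robust. Layer normalization is not covered. The bounds for general transformers become uninformative when the context length or feed-forward width is comparable to $d$.

Our deep constructions use registers and large weights. We do not show that gradient descent finds them, and we report no experiments.

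## A Proof of Lemma 3.2 (Visible Subspace)

For a linear space $\mathcal U$ of affine maps, write $\mathcal U(\mu)=\{a(\mu):a\in\mathcal U\}$.

**Linear Transformer.** Replace the query token by the $d+1$ masked columns $W_0(e_1,0),\dots,W_0(e_d,0),p_{n+1}$, and enlarge $M$ with zeros. Each layer multiplies all masked columns by one matrix determined by the context. Hence $f(x)=w(\mu)^\top x+b(\mu)$, where $w_i(\mu)$ is the final readout of the $i$-th new column.

Let $Y$ be the enlarged state after $\ell$ layers, let $Y_0$ be the same state at $\mu=0$, and put $F=Y-Y_0$. We claim that the columns of $F$ lie in $\mathcal U(\mu)$ and its rows lie in $\mathcal V(\mu)$, for spaces $\mathcal U,\mathcal V$ of affine maps, each of dimension at most $(2H+1)^\ell$.

Initially $F=W_0(\mu,0)\,[y_1\cdots y_N\ 0\cdots0]$, so the claim holds. For the induction step, telescope in both directions:
$$
\begin{aligned}
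YMY^\top QY-Y_0MY_0^\top QY_0
&=FMY^\top QY+Y_0MF^\top QY+Y_0MY_0^\top QF\\
&=YMY^\top QF+YMF^\top QY_0+FMY_0^\top QY_0.
\end{aligned}
$$
Using the first line for columns and the second for rows, we may take
$$
\begin{aligned}
\mathcal U'&=\Big(I+\sum_hP_hY_0MY_0^\top Q_h\Big)\mathcal U+\sum_hP_h\mathcal U+\sum_hP_hY_0M\mathcal V,\\
\mathcal V'&=\mathcal V+\sum_hY_0^\top Q_h^\top\mathcal U+\sum_hY_0^\top Q_h^\top Y_0M\mathcal V.
\end{aligned}
$$
The matrices here do not depend on $\mu$, and each space has $2H+1$ summands. This proves the claim.

Finally, $w(\mu)-w(0)$ is a combination of rows of $F$, restricted to $d$ fixed entries. Adding the constant map $w(0)$ gives at most $(2H+1)^L+1$ affine maps.

**General Transformer.** Let $\mathcal U_0$ be spanned by the $n$ initial context tokens, viewed as affine maps of $\mu$. Using the weights of layer $\ell+1$, define
$$
\mathcal U_{\ell+1}=\mathcal U_\ell+\sum_hP_h\mathcal U_\ell+\operatorname{range}(W_2).
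$$
Whatever the attention coefficients are, the context tokens after $\ell$ layers lie in $\mathcal U_\ell(\mu)$. Also $\dim\mathcal U_\ell\le k_\ell$, where $k_0=n$ and $k_{\ell+1}=(H+1)k_\ell+m$.

The query token is $W_0(x,0)+p_{n+1}$ plus its previous updates. Given the context and those updates, the updates in the next layer are determined by $W_1W_0(x,0)$ and the numbers $a(\mu)^\top Q_hW_0(x,0)$, with $a$ in a basis of $\mathcal U_\ell$. These are at most $Hk_\ell+m=k_{\ell+1}-k_\ell$ linear forms in $x$, with coefficients affine in $\mu$.

The readout needs one more form. The total is at most $k_L-n+1\le(n+m)(H+1)^L$. ∎

## B Estimates for the Visible Subspace (Localization)

Set $u_i=(\mu_i-\mathbb Et)/\sqrt{\operatorname{Var}t}$ and $u=(1,u_1,\dots,u_d)$, so that $\mathbb Euu^\top=I$. Any $K$ affine maps can be written as $a_k(\mu)=A_ku$ with $A_k\in\mathbb R^{d\times(d+1)}$. With $A_\theta=\sum_k\theta_kA_k$, we have
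$$
V(\mu)=\{A_\theta u:\theta\in\mathbb R^K\}.
$$
Throughout this appendix, $\phi$ is a bounded function satisfying
$$
\mathbb E\phi(t)=\mathbb E[t\phi(t)]=0. \tag{4}
$$
We write $\phi_i=\phi(\mu_i)$, and also use $\phi$ for the vector $(\phi_i)_{i\le d}$.

> **Lemma B.1 (Localization).** Let $a=\mathbb E|u_1|/2$ and $v=\mathbb E[\phi_1^2(1+u_1^2)]$. For $\gamma\in(0,1)$ and $\delta>0$, there is a deterministic set $B\subset[d]$ with
> $$|B|\le\frac{CvK^4}{a^4\gamma^3\delta^2},$$
> where $C$ is absolute, such that with probability at least $1-\gamma$,
> $$\sum_{i\notin B}\phi_iw_i\le\delta\|w\|_1\quad\text{for all }w\in V(\mu).$$

> **Lemma B.2 (Euclidean correlation).** There is $C=C(\nu,\phi)$ such that, with probability at least $3/4$,
> $$\phi^\top w\le C\sqrt{K\log(2d)}\,\|w\|_2\quad\text{for all }w\in V(\mu).$$

**Reduction to Generic Matrices.** Suppose $d>K$. The $d\times(d+1)$ matrices of rank at most $d-K$ form an algebraic cone of codimension $K(K+1)\ge K$. Thus, for a dense set of tuples $(A_k)$, every $A_\theta$ with $\theta\ne0$ has rank greater than $d-K$, and $A_1$ has no zero row.

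It suffices to prove both lemmas for such tuples. For fixed $\mu$ and $B$, the existence of a $\theta$ that strictly violates either conclusion is an open condition on $(A_k)$. Fatou's lemma therefore passes the probability bound to limits. In Lemma B.1, we first take a subsequence along which $B$ is constant.

### B.1 A Joint Normalization

> **Lemma B.3 (Scaling).** Let $r>0$. Suppose that $\operatorname{rank}A_\theta>rK$ for all $\theta\neq0$, and that $A_1$ has no zero row. After a change of basis of $\operatorname{span}\{A_k\}$, there is $D=\operatorname{diag}(D_i)\succ0$ such that the matrices
> $$\Sigma=\sum_kA_kA_k^\top,\qquad\Omega=(D+\Sigma)^{-1},\qquad\Gamma=D^{-1}-\Omega$$
> satisfy
> $$\operatorname{tr}(A_k^\top\Omega A_l)=r\,\mathbb 1[k=l],\qquad\Gamma_{ii}=1,\qquad\operatorname{tr}D=rK.$$

*Proof.* For positive diagonal $D$ and positive definite $T\in\mathbb R^{K\times K}$, put $\Sigma_T=\sum_{k,l}T_{kl}A_kA_l^\top$ and
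$$
J(D,T)=\log\det(I+D^{-1}\Sigma_T)+\operatorname{tr}D-r\log\det T.
$$
We first show that $J$ attains its minimum.

Let $q=\lfloor rK\rfloor+1$. By compactness, the $q$-th largest eigenvalue of $A_\theta A_\theta^\top$ is at least some $c>0$ for all unit $\theta$. Write $\lambda=\|T\|_{\rm op}$ and $z=\operatorname{tr}D$. We have $D\preceq zI$ and $\Sigma_T\succeq\lambda A_\theta A_\theta^\top$ for a top eigenvector $\theta$ of $T$. Since $1+c\lambda/z\ge(1+c\lambda)/(1+z)$,
$$
J\ge\big[q\log(1+c\lambda)-rK\log\lambda\big]+\big[z-q\log(1+z)\big].
$$
Each bracket is bounded below and diverges as its variable tends to infinity. Thus $\lambda$ and $z$ are bounded on any sublevel set.

On that set, $J\ge-r\log\det T$ keeps $T$ away from singular matrices. The inequality $\det(I+D^{-1}\Sigma_T)\ge1+(\Sigma_T)_{ii}/D_i$ then keeps each $D_i$ away from zero. Sublevel sets are therefore compact.

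Take a minimizer and change basis by $T^{1/2}$, so that $T=I$. Stationarity in $T$ gives the first identity. Stationarity in $D_i$ gives $\Omega_{ii}-D_i^{-1}+1=0$, which is the second. Finally, $\operatorname{tr}D=\operatorname{tr}(D\Gamma)=\operatorname{tr}(\Sigma\Omega)=rK$. ∎

Direct expansion gives $\Gamma=\Omega\Sigma\Omega+\Gamma D\Gamma$. In particular, $\Gamma$ is positive semidefinite with unit diagonal, so its entries lie in $[-1,1]$. Consequently,
$$
\sum_k\|e_i^\top\Omega A_k\|_2^2\le1,\qquad\|D^{1/2}\Gamma w\|_2^2\le w^\top\Gamma w\le\|w\|_1^2. \tag{5}
$$

### B.2 Proof of Lemma B.1

We use an elementary variance bound. Let $p_0,q_0$ be constants, and let $p_i,q_i$ be centered functions of $\mu_i$ for $i\ge1$. Then
$$
\operatorname{Var}(p^\top Gq)\le3\max_{i,j}\mathbb E[p_i^2q_j^2]\,\|G\|_F^2. \tag{6}
$$
To see this, group the terms by the set $\{i,j\}\setminus\{0\}$. Different groups are uncorrelated, and each has at most three terms.

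**Choice of $B$.** The case $v=0$ is trivial. Otherwise set
$$
r=\frac{160K}{a^2\gamma},\qquad s=rK,\qquad\kappa=\frac{ar}2,\qquad b=\frac{40vs^2}{\gamma\delta^2}.
$$
Then $\kappa\ge1$ and $\kappa^2=40s/\gamma$. By adding independent coordinates to $\mu$, and zero rows and columns to the $A_k$, we may assume $d\ge(r+1)K$. Pass to generic matrices and apply Lemma B.3.

Define $B=\{i:D_i>s/b\}$. Then $|B|\le b$, as required, and $\sum_{i\notin B}D_i^2\le s^2/b$.

**Moment Bounds.** Let $\zeta_0=a$ and $\zeta_i=(\operatorname{sgn}u_i-\mathbb E\operatorname{sgn}u_i)/2$. Then $|\zeta_i|\le1$ and $\mathbb E\zeta u^\top=aI$. Define
$$
S_{kl}=\zeta^\top A_k^\top\Omega A_lu,\qquad g_i=\big((\Omega A_k\zeta)_i\big)_{k\le K},\qquad h_i=\big((\Omega A_ku)_i\big)_{k\le K},
$$
and $\psi_i=D_i\phi_i\mathbb 1[i\notin B]$. We bound five nonnegative random variables.

1. Let $X_1=\|S-arI\|_F^2$. Since $\mathbb ES=arI$ and the eigenvalues of $\Omega\Sigma$ lie in $[0,1]$, (6) gives $\mathbb EX_1\le3\operatorname{tr}((\Omega\Sigma)^2)\le3s$.
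2. Let $X_2=\sum_iD_i\|g_i\|_2^4$. Expanding the fourth moment gives $\|z^\top\zeta\|_{L^4}\le2\|z\|_2$ for any fixed $z$. Minkowski's inequality and (5) then give $\mathbb EX_2\le16s$.
3. Let $X_3=\sum_iD_i\|h_i\|_2^2$. By (5), $\mathbb EX_3\le s$.
4. Let $X_4=\psi^\top\Gamma\psi$. Independence and $\Gamma_{ii}=1$ give $\mathbb EX_4\le vs^2/b$.
5. Let $X_5=\sum_k(\psi^\top\Omega A_ku)^2$. By (4), each bilinear form has mean zero. Hence (5) and (6) give $\mathbb EX_5\le3vs^2/b$.

By Markov's inequality, with probability at least $1-\gamma$,
$$
X_1+X_2+X_3\le\kappa^2,\qquad X_4+X_5\le\delta^2/5.
$$
The rest of the proof is deterministic on this event.

**Excluding Cancellation.** Let $\|\theta\|_2=1$ and $w=A_\theta u$. The bound on $X_1$ and Hölder's inequality give
$$
\kappa\le\theta^\top S\theta\le\sum_i\|g_i\|_2|w_i|\le X_2^{1/4}\,\|w\|_1^{1/2}\,\|D^{-1/2}w\|_2^{1/2}.
$$
Since $D^{-1}=\Gamma+\Omega$, (5) gives
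$$
\|D^{-1/2}w\|_2\le\|D^{1/2}\Gamma w\|_2+\|D^{1/2}\Omega w\|_2\le\|w\|_1+\sqrt{X_3}.
$$
Together these imply $\kappa\le\|w\|_1(\|w\|_1+\kappa)$. As $\kappa\ge1$, we obtain $\|w\|_1\ge1/2$.

**Conclusion.** By Cauchy–Schwarz and (5),
$$
\begin{aligned}
\sum_{i\notin B}\phi_iw_i=\psi^\top\Gamma w+\psi^\top\Omega A_\theta u
&\le\sqrt{X_4}\,\|w\|_1+\sqrt{X_5}\\
&\le(\sqrt{X_4}+2\sqrt{X_5})\|w\|_1\le\delta\|w\|_1.
\end{aligned}
$$
Homogeneity extends this to every $\theta$. ∎

### B.3 Proof of Lemma B.2

We use two published results.

- **Quadratic forms.** If a centered random vector $X$ consists of independent, uniformly bounded two-dimensional blocks, then
$$\mathbb P\big(|X^\top GX-\mathbb EX^\top GX|\ge z\big)\le2\exp\Big(-c\min\Big\{\frac{z^2}{\|G\|_F^2},\frac z{\|G\|_{\rm op}}\Big\}\Big),$$
where $c$ depends only on the bound. This is the Hanson–Wright inequality of Adamczak (2015). Its convex concentration hypothesis follows from the convex distance inequality of Talagrand (1995).
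- **Sign patterns.** A family of $J$ real polynomials of degree at most $q\ge1$ in $K$ variables has at most $(CqJ)^K$ sign patterns in $\{-,0,+\}^J$, with $C$ absolute (Warren, 1968; Goldberg and Jerrum, 1995).

Let $s=C_0K\log(2d)$, with $C_0=C_0(\nu,\phi)$ sufficiently large. If $d\le2s$, Cauchy–Schwarz proves the lemma. Otherwise, pass to generic matrices, so that $\operatorname{rank}A_\theta>d-K\ge s$ for $\theta\neq0$.

**One Direction.** Define
$$
R=(I+A_\theta A_\theta^\top)^{-1},\qquad G_1=I-R,\qquad G_2=RA_\theta,\qquad G_3=A_\theta^\top RA_\theta.
$$
Along each ray from the origin, $\operatorname{tr}G_1$ increases from zero towards $\operatorname{rank}A_\theta$. Hence every ray meets $\Theta=\{\theta:\operatorname{tr}G_1=s\}$.

For $\theta\in\Theta$, the singular value decomposition gives $\|G_j\|_{\rm op}\le1$, $\|G_j\|_F^2\le s$ and $\operatorname{tr}G_3=s$. By (4), the forms
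$$
q_1=\phi^\top G_1\phi,\qquad q_2=\phi^\top G_2u,\qquad q_3=u^\top G_3u
$$
have means $s\mathbb E\phi_1^2$, $0$ and $s$.

Apply the quadratic form inequality to the blocks $(\phi_i,u_i)$. The terms involving $u_0=1$ are constant or linear, with coefficient norm at most $2$, and Hoeffding's inequality handles them. Thus all three forms lie within $s/4$ of their means, except with probability $12e^{-cs}$.

**All Directions.** Each entry of each $G_j$ lies in $[-1,1]$. It is a ratio of polynomials in $\theta$ of degree at most $2d$, with positive denominator $\det(I+A_\theta A_\theta^\top)$.

Compare every entry with every multiple of $(d+1)^{-2}$ in $[-1,1]$. By the sign pattern bound, these comparisons divide $\Theta$ into at most $(2d)^{C_1K}$ classes, with $C_1$ absolute. Within a class, corresponding entries differ by at most $(d+1)^{-2}$. Each $q_j$ therefore varies by at most a constant depending on $(\nu,\phi)$, which is at most $s/4$ for large $C_0$.

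Take a union bound over one representative per class. For large $C_0$, with probability at least $3/4$, every $\theta\in\Theta$ satisfies
$$
q_1\le Cs,\qquad|q_2|\le s/2,\qquad q_3\ge s/2.
$$
For $w=A_\theta u$, we then have $\|w\|_2^2\ge q_3\ge s/2$, and
$$
\phi^\top w=\phi^\top G_1w+q_2\le\big(\sqrt{q_1}+\sqrt{s/2}\big)\|w\|_2.
$$
Homogeneity completes the proof. ∎

## C Proof of Theorems 3.3(2) and 3.4(1) (Lower Bounds)

Condition on the labels and noise vectors of the demonstrations. This does not change the distribution of $\mu$, and all bounds below are uniform in the conditioning.

**The Attack.** Let $\Pi$ be the orthogonal projection onto $V(\mu)$. The minimax theorem gives
$$
\operatorname{mar}(\mu):=\max_{w\in V(\mu),\,\|w\|_2\le1}\big(w^\top\mu-\epsilon\|w\|_1\big)=\min_{\|\Delta\|_\infty\le\epsilon}\|\Pi(\mu-\Delta)\|_2.
$$
Take a minimizer $\Delta$ and perturb the query by $-y\Delta$. By Lemma 3.2, the model sees only $y\Pi(\mu-\Delta)+\sigma\Pi\xi$.

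For $\sigma>0$, its conditional error is therefore at least the Gaussian testing error $\Phi(-\operatorname{mar}(\mu)/\sigma)$. If $\operatorname{mar}(\mu)=0$, its output is independent of $y$, so the error is at least $1/2$ for every $\sigma\ge0$.

**Proof of Theorem 3.3(2).** By (3), the functional $g\mapsto\mathbb E[tg(t)]$ has norm $\epsilon_*$ on the affine functions in $L^1(\nu)$. By Hahn–Banach, it is represented there by some $\chi$ with $\|\chi\|_\infty=\epsilon_*$. Thus $\phi(t)=t-\chi(t)$ satisfies (4). With $\delta=\epsilon-\epsilon_*$,
$$
w^\top\mu-\epsilon\|w\|_1\le\phi^\top w-\delta\|w\|_1.
$$

Apply Lemma B.1 with $\gamma=1/4$. It gives a set $B$ with $|B|\le CK^4$ such that, with probability at least $3/4$, the right-hand side is at most $\sum_{i\in B}\phi_iw_i$ throughout $V(\mu)$.

If $B$ is nonempty, condition on the coordinates of $\mu$ outside $B$. The restrictions of the $a_k(\mu)$ to $B$ are affine functions of the coordinates in $B$. Lemma B.2, applied in dimension $|B|$, shows that with probability at least $3/4$,
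$$
\sum_{i\in B}\phi_iw_i\le C\sqrt{K\log K}\,\|w\|_2\quad\text{for all }w\in V(\mu).
$$

By a union bound, $\operatorname{mar}(\mu)\le C\sqrt{K\log K}$ with probability at least $1/2$. Hence
$$
\mathcal E(f)\ge\tfrac12\Phi\big(-C\sqrt{K\log K}/\sigma\big)\ge\exp(-C'K\log K).\qquad∎
$$

**Proof of Theorem 3.4(1).** Rescale so that $\beta=1$, and put $\lambda=\rho\alpha^2\ge\rho$. We may assume that $\gamma:=K\sqrt\lambda$ is below a small absolute constant, since otherwise the claim is trivial.

Define $\phi(t)=t$ for $|t|>1$, and $\phi(t)=p+qt$ for $|t|\le1$. Let $m_j=\mathbb E[t^j\mid|t|\le1]$. Condition (4) becomes
$$
(1-\rho)\begin{pmatrix}1&m_1\\m_1&m_2\end{pmatrix}\begin{pmatrix}p\\q\end{pmatrix}
=-\begin{pmatrix}\mathbb E[t\,\mathbb 1_{|t|>1}]\\ \mathbb E[t^2\,\mathbb 1_{|t|>1}]\end{pmatrix}.
$$
The matrix has entries in $[-1,1]$ and determinant at least $1/50$. The entries on the right have absolute value at most $\lambda$. The solution therefore satisfies $|p|+|q|\le400\lambda\le1/2$. It follows that
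$$
|t-\phi(t)|\le3/2,\qquad\mathbb E\phi(t)^2\le C\lambda.
$$

We next bound $a$ and $v$ in Lemma B.1. We have $\mathbb Et^2\le2$, so $|t-\mathbb Et|\le3$ on $\{|t|\le1\}$. Hence
$$
\mathbb E|t-\mathbb Et|\ge\frac{1-\rho}3\operatorname{Var}(t\mid|t|\le1)\ge\frac1{300}.
$$
This gives $a\ge c$ and $|u_1|\le C\alpha$, and thus $v\le C\lambda\alpha^2$, with absolute constants.

Apply Lemma B.1 with $\delta=1/2$. The probability that $|\mu_i|>1$ for some $i\in B$ is at most
$$
\rho|B|\le C\lambda^2K^4/\gamma^3=C\gamma.
$$
So, with probability at least $1-C\gamma$, every $w\in V(\mu)$ satisfies
$$
w^\top\mu\le\sum_{i\in B}|w_i|+\frac32\sum_{i\notin B}|w_i|+\frac12\|w\|_1\le2\|w\|_1\le\epsilon\|w\|_1.
$$
On this event $\operatorname{mar}(\mu)=0$. Hence $\mathcal E(f)\ge(1-C\gamma)/2$. ∎

## D Proof of Theorems 3.3(1), 3.3(3) and 3.4(2) (Constructions)

**Splitting Features Across Tokens.** Let $k=(2H+1)^\ell$, and let $I_1,\dots,I_k$ be disjoint, possibly empty, subsets of $[d]$. We show that $\ell+2$ layers can place the columns of
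$$
G=[\hat\mu_{I_1}\ \cdots\ \hat\mu_{I_k}]
$$
in separate registers, to arbitrary accuracy. The embedding can discard unused coordinates, so assume that the sets partition $[d]$.

Use registers indexed by the disjoint union $[d]\sqcup[k]$. Give every token separate data, position and work channels. Registers have zero data and one-hot positions. All other tokens have zero positions. The work channel has dimension $d+k$ and starts at zero.

Fix a small $\eta>0$. Below, $O(\eta)$ refers to the limit $\eta\to0$ for a fixed context. The first two layers each use one head:

- The first has value $(\eta x_j,0)$ and key $y_j/N$. Its query vector is the indicator of the registers in $[k]$.
- The second has value $(0,\eta y_j\mathbf 1_k/N)$ and key $x_j$. Its query vector is the $[d]$-part of the position.

The work vectors of the registers now form the matrix $\eta F$, where
$$
F=\begin{pmatrix}0&\hat\mu\mathbf 1_k^\top\\ \mathbf 1_k\hat\mu^\top&0\end{pmatrix}.
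$$
In later layers this matrix has the form $W+\eta F$, with $W$ independent of the input. The linear map $\text{work}-W\cdot\text{position}$ reads the columns of $\eta F$ on registers and reads zero elsewhere.

Label $b\in[k]$ and every $i\in I_b$ by the $\ell$ digits of $b-1$ in base $2H+1$. Choose real functions $\chi_0=1,\chi_1,\dots,\chi_{2H}$ on the digits that are orthonormal under the uniform measure. Then
$$
\sum_{j=0}^{2H}\chi_j(z)\chi_j(z')=(2H+1)\mathbb 1[z=z'].
$$

Each of the next $\ell$ layers handles one digit position. Let $\Lambda_j$ be the diagonal matrix obtained by applying $\chi_j$ to that digit of each register's label. On the registers, give head $h$ the value matrix $\Lambda_{H+h}+\eta\Lambda_hF$ and the score matrix $\Lambda_h+\eta F^\top\Lambda_{H+h}$. These are, respectively, linear and bilinear in the position and work channels, and they vanish on other tokens. Their product is
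$$
\Lambda_{H+h}\Lambda_h+\eta\big(\Lambda_hF\Lambda_h+\Lambda_{H+h}F^\top\Lambda_{H+h}\big)+O(\eta^2).
$$
Absorb the constant term into $W$. By induction, $F$ is symmetric up to $O(\eta)$. Including the residual connection, the layer therefore performs
$$
F\leftarrow\sum_{j=0}^{2H}\Lambda_jF\Lambda_j+O(\eta).
$$
Up to $O(\eta)$, this erases entries whose row and column labels differ in the current digit, and multiplies the others by $2H+1$.

After $\ell$ such layers, the first $d$ rows of $F/k$ equal $[\,0\ \ G\,]+O(\eta)$, as required.

**Cubing and Readout.** A head that uses the columns of $G$ as its values, keys and query vectors writes $GG^\top G$ into a fresh channel. Since the supports are disjoint, column $b$ of this matrix is $\|\hat\mu_{I_b}\|_2^2\,\hat\mu_{I_b}$.

A final head uses the indicator of the registers in $[k]$ as its value, any fixed linear function of the stored columns as its key, and $x$ as its query vector. It outputs $w^\top x$, where $w$ is the sum of these $k$ keys. Every step is continuous, so $w$ converges to its ideal value as $\eta\to0$.

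**Proof of Theorem 3.3(1) and (3).** Suppose that a polynomial $g$ satisfies
$$
\mathbb E[tg(t)-\epsilon|g(t)|]>0. \tag{7}
$$
For $d'\le d$, set $w_i=g(\mu_i)\mathbb 1[i\le d']$. Then $\|w\|_2\le C\sqrt{d'}$. By Hoeffding's inequality, $w^\top\mu-\epsilon\|w\|_1\ge c'd'$ except with probability $e^{-cd'}$. By (2), the average error is at most $2e^{-cd'}$, after decreasing $c$.

Expression (2) is continuous at $w\neq0$, and $\hat\mu\to\mu$ as $N\to\infty$. By bounded convergence, using $\hat\mu$ with sufficiently large $N$, and then sufficiently small $\eta$, gives error at most $3e^{-cd'}$.

If $\epsilon<\epsilon_*$, some affine $g$ satisfies (7). Section 3.2 implements it in one layer with $d'=d$. This proves part 1.

If $\epsilon<\alpha$, then $g(t)=t^{3^j}$ satisfies (7) for some $j=j(\nu,\epsilon)$, because $\mathbb E[|t|^p(|t|-\epsilon)]>0$ for large $p$. Set $L_0=j+3$, $\ell=L-L_0$ and $d'=\min\{d,k\}$. Split the first $d'$ coordinates into singletons, cube $j$ times, and read out. This uses $\ell+2+j+1=L$ layers and proves part 3. ∎

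**Proof of Theorem 3.4(2).** Here $\hat\mu=\mu$. Take $\ell=L-4$, and split the stated coordinates into blocks $I_b$ of size at most $\lceil\tau\rceil$. Let $j_b$ count the entries $\pm\alpha$ in $I_b$. Let $\Lambda$ be diagonal with $\Lambda_{ii}=|I_b|$ for $i\in I_b$.

Cube once, and read out with keys $GG^\top G-\beta^2\Lambda G$. As $\eta\to0$, the classifier converges to
$$
w=(\alpha^2-\beta^2)\sum_bj_b\,\mu_{I_b}.
$$
Its robust margin is
$$
w^\top\mu-\epsilon\|w\|_1=(\alpha^2-\beta^2)\,\beta(\epsilon-\beta)\sum_bj_b\big(j_b(\tau+1)-|I_b|\big).
$$
Since $|I_b|<\tau+1$, this is strictly positive whenever some $j_b\ge1$. There are finitely many tasks and label patterns, so one sufficiently small $\eta$ preserves all these strict inequalities. ∎
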